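\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\vto}{\xrightarrow{v}}
\newcommand{\Mt}{\widetilde{M}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[A Cram\'er--Wold dichotomy for partial maxima processes]{A Cram\'er--Wold dichotomy for multivariate partial maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The partial maxima processes of a stationary, jointly regularly varying sequence in $\RR_+^d$ are known to converge to an extremal process in the weak $M_1$ topology, under an anticlustering condition and a mixing condition on the vectors. We determine when the mixing condition need only be imposed on the scalar max-linear combinations of the coordinates. This suffices for all such sequences with a given limiting spectral measure if and only if the support of that measure is tropically independent, which forces it to have at most $d$ points. For every other spectral measure we construct sequences whose max-linear combinations are all i.i.d., but whose partial maxima processes converge to a non-Markov limit or do not converge. The construction also shows, in every dimension, that the mixing condition cannot be weakened to the condition $\mathcal{A}(a_n)$ of Davis and Hsing.
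\end{abstract}

\maketitle

\section{Introduction}

A standard way to prove a multivariate limit theorem is to reduce it to dimension one. For componentwise maxima of vectors in $\RR_+^d=[0,\infty)^d$, the linear combinations of the Cram\'er--Wold device are replaced by the max-linear combinations
$$ f_c(x)=\bigvee_{k=1}^d c^kx^k,\qquad c\in\RR_+^d; $$
see de Haan~\cite{Ha78}. These functions commute with maxima, and the sets $\{f_c\le 1\}$ are boxes. The limit law of $a_n^{-1}\bigvee_{i=1}^nX_i$ can therefore be read off from the scalar sequences $(f_c(X_n))$, whatever the dependence among the $X_n$.

The functional version of the problem concerns the processes
$$ M_n(t)=\bigvee_{i=1}^{\lfloor nt\rfloor}\frac{X_i}{a_n},\qquad t\in[0,1]. $$
For i.i.d.~sequences, convergence to an extremal process goes back to Lamperti~\cite{La64}; for vectors see Resnick~\cite{Re07}. Dependent scalar sequences were treated by Adler~\cite{Ad78} and, with clustering of extremes, by Krizmani\'c~\cite{Kr14}. Krizmani\'c~\cite{Kr17} then proved convergence in the weak $M_1$ topology for jointly regularly varying vectors, under an anticlustering condition and the mixing condition $\mathcal{A}'(a_n)$.

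In this paper we ask how far that mixing hypothesis can be relaxed. It is imposed on the vector sequence, although the weak $M_1$ topology is a product topology and the limit of each $M_n(t)$ is determined by scalar sequences. One might expect it to be enough that every $(f_c(X_n))$ satisfies the univariate condition used in~\cite{Kr14}. The answer depends on the \emph{directions} of the expected limit, that is, on the support of its spectral measure. Keeping joint regular variation and anticlustering, we find three cases.
\begin{enumerate}
\item If there is one direction, convergence of all the scalar processes $f_c(M_n(\,\cdot\,))$ to their expected limits implies convergence of $M_n(\,\cdot\,)$.
\item If there are at least two directions and they are tropically independent (Definition~\ref{d:trop}), this implication is false. Nevertheless the scalar mixing conditions suffice.
\item If the directions are not tropically independent, the functional limit theorem can fail even when every sequence $(f_c(X_n))$ is i.i.d.
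\end{enumerate}
The last case contains all spectral measures with more than $d$ points in their support.

Our examples also rule out a second relaxation. Condition $\mathcal{A}'(a_n)$ adds a time variable to the condition $\mathcal{A}(a_n)$ of Davis and Hsing~\cite{DaHs95} and Davis and Mikosch~\cite{DaMi98}, and is described in~\cite{Kr14,Kr17} as slightly stronger. We know of no earlier example separating the two. For every $d\ge1$ and every spectral measure we obtain a sequence whose unordered samples have exactly the i.i.d.~distribution, so that $\mathcal{A}(a_n)$ holds, while $M_n(\,\cdot\,)$ has a non-Markov limit. This limit shares with the extremal process all finite dimensional distributions up to a prescribed order, and yet the two laws are mutually singular.

Limits other than the classical extremal process are known under long range dependence; see O'Brien et al.~\cite{OTV90} and Owada and Samorodnitsky~\cite{OwSa15}. Here the dependence has to be hidden from a continuum of scalar statistics at once. We start from the classical device of adding to a product measure a signed measure with vanishing marginals. Earlier processes that imitate a standard one include Moran's non-Poisson process with Poisson interval counts~\cite{Mo67}, Jacod's dependent Poisson processes with a Poisson sum~\cite{Ja75}, the weak Brownian motions of F\"ollmer et al.~\cite{FWY00}, and the $N$-tuplewise independent counterexample to the central limit theorem of Bradley and Pruss~\cite{BrPr09}. Local rules that select isolated configurations of a Poisson process are used, for another purpose, by Holroyd et al.~\cite{HLS11}. Our positive result rests on the fact that Jacod's phenomenon disappears when the superposition stays Poisson under an open set of rescalings. A different identification of Poisson processes from a projection, which uses Palm domination, is given by Ferrari et al.~\cite{FFGM26}.

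Section~\ref{s:prelim} collects the definitions and known results that we need. In Section~\ref{s:pos} we prove the functional limit theorem under scalar mixing conditions. In Section~\ref{s:neg} we construct the counterexamples and state the resulting characterization. Section~\ref{s:ex} applies the criterion to three families of spectral measures.

\section{Preliminaries}\label{s:prelim}

\subsection{Regular variation and directions}

We fix $\alpha>0$ and write $\|\cdot\|$ for the max-norm and $\lambda$ for Lebesgue measure. Put $\OO=\RR_+^d\setminus\{0\}$, $\Sph=\{x\in\OO:\|x\|=1\}$ and $\EE^d=[0,\infty]^d\setminus\{0\}$. Inequalities between vectors are componentwise, $B_x=\{y\in\RR_+^d:y\le x\}$, and an empty maximum is $0$.

A nonzero Radon measure $\nu$ on $\EE^d$ is \emph{homogeneous} if it is carried by $\OO$ and $\nu(sB)=s^{-\alpha}\nu(B)$ for all $s>0$. Its \emph{spectral measure} is
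$$ S(C)=\nu(\|x\|>1,\ x/\|x\|\in C),\qquad C\subseteq\Sph, $$
and its \emph{directions} are the points of the support of $S$. With $\ell(c)=\nu(f_c>1)$ we have $\nu(f_c>u)=\ell(c)u^{-\alpha}$ and $\nu(f_c=u)=0$ for $u>0$. If $x\in(0,\infty)^d$ and $c^k=1/x^k$, then $B_x=\{f_c\le1\}$.

The \emph{extremal process} with exponent measure $\nu$ is $\Mt(t)=\bigvee_{t_i\le t}x_i$, where $\sum_i\delta_{(t_i,x_i)}$ is a Poisson process on $(0,\infty)\times\EE^d$ with mean measure $\lambda\times\nu$. It is a Markov process.

\begin{defn}\label{d:trop}
A set $V\subseteq\OO$ is \emph{tropically independent} if there is $c\in(0,\infty)^d$ such that, for each $v\in V$, the maximum defining $f_c(v)$ is attained at a single index $k(v)$, and the map $v\mapsto k(v)$ is injective.
\end{defn}

Such a set has at most $d$ elements. The notion comes from max-plus algebra, where it underlies strong regularity and tropical rank; see Butkovi\v{c}~\cite{Bu10}, Chapter 6. We need no results from that theory.

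A strictly stationary $\RR_+^d$-valued sequence $(X_n)_{n\in\mathbb{Z}}$ is \emph{jointly regularly varying} with index $\alpha$ if its finite dimensional distributions are regularly varying with that index. By Theorem 2.1 in Basrak and Segers~\cite{BaSe09}, it is equivalent that the finite dimensional distributions of $(X_n/x)_n$, given $\|X_0\|>x$, converge as $x\to\infty$ to those of a tail process $(Y_n)$ with $\PP(\|Y_0\|>y)=y^{-\alpha}$, $y\ge1$. We choose $(a_n)$ so that $n\PP(\|X_0\|>a_n)\to1$.

\subsection{Point processes and dependence conditions}

Let $(r_n)$ be positive integers with $r_n\to\infty$ and $r_n/n\to0$, and put $k_n=\lfloor n/r_n\rfloor$. Whenever several of the following conditions are assumed together, they refer to the same $(r_n)$. The symbol $C_K^+$ stands for nonnegative continuous functions with compact support.

\begin{cond}\label{c:mix}
For every $g\in C_K^+([0,1]\times\EE^d)$,
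\begin{equation}\label{e:mix}
\E\exp\Big\{-\sum_{i=1}^n g\Big(\frac in,\frac{X_i}{a_n}\Big)\Big\}
-\prod_{k=1}^{k_n}\E\exp\Big\{-\sum_{i=1}^{r_n}g\Big(\frac{kr_n}{n},\frac{X_i}{a_n}\Big)\Big\}\to0.
\end{equation}
\end{cond}

This is $\mathcal{A}'(a_n)$. Condition $\mathcal{A}(a_n)$ asks for \eqref{e:mix} only when $g$ does not depend on time.

\begin{cond}\label{c:ac}
For every $u>0$,
$$ \lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\le|i|\le r_n}\|X_i\|>ua_n\,\Big|\,\|X_0\|>ua_n\Big)=0. $$
\end{cond}

\begin{cond}\label{c:scalar}
For every $c\in(0,\infty)^d$, relation \eqref{e:mix} holds for the scalar sequence $(f_c(X_n))$ and all $g\in C_K^+([0,1]\times(0,\infty])$.
\end{cond}

Condition~\ref{c:scalar} follows from Condition~\ref{c:mix}. It also holds, for every $(r_n)$, when all the sequences $(f_c(X_n))$ are i.i.d.

Joint regular variation and Condition~\ref{c:ac} alone imply that
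\begin{equation}\label{e:block}
k_n\PP\Big(a_n^{-1}\bigvee_{i=1}^{r_n}X_i\in\cdot\,\Big)\vto\nu
\end{equation}
on $\EE^d$ for a homogeneous measure $\nu$. Indeed, by Lemma 3.3 in Basrak et al.~\cite{BPS18}, $k_n$ times the law of $a_n^{-1}(X_1,\dots,X_{r_n})$ converges, away from zero, to a nonzero homogeneous measure on the space of null sequences modulo shifts. The componentwise supremum is continuous on that space and preserves the norm of nonnegative sequences. We call $\nu$ the \emph{exponent measure of} $(X_n)$.

The main theorem of Krizmani\'c~\cite{Kr17} says that under joint regular variation and Conditions~\ref{c:mix} and~\ref{c:ac}, the processes $M_n(\,\cdot\,)$ converge to an extremal process in the weak $M_1$ topology.

\subsection{The weak $M_1$ topology}

The weak $M_1$ topology on $D([0,1],\RR_+^d)$ is the product of the $M_1$ topologies of the coordinates. It is weaker than the $J_1$ topology; see Whitt~\cite{Wh02}, Chapter 12.

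\begin{lem}\label{l:monotone}
Let $Z_n$ and $Z$ be random elements of $D([0,1],\RR_+^d)$ with nondecreasing coordinates. If the finite dimensional distributions of $Z_n$ at rational times converge to those of $Z$, then $Z_n\dto Z$ in the weak $M_1$ topology.
\end{lem}

\begin{proof}
The values at rational times determine the paths, and by Skorohod's representation theorem we may assume that they all converge almost surely. Monotone functions that converge on a dense set containing $0$ and $1$ converge in $M_1$ (\cite{Wh02}, Corollary 12.5.1). Apply this to each coordinate.
\end{proof}

\section{Functional convergence under scalar mixing conditions}\label{s:pos}

For an interval $I\subseteq(0,1]$ put $M_n(I)=a_n^{-1}\bigvee_{i/n\in I}X_i$. We first extract from Condition~\ref{c:scalar} the asymptotic independence of scalar maxima. Then we prove a characterization of Poisson processes that transfers this independence to the vectors.

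\begin{lem}\label{l:scalar}
Let $(X_n)$ be strictly stationary and jointly regularly varying, satisfy Conditions~\ref{c:ac} and~\ref{c:scalar}, and have exponent measure $\nu$. Then for $c\in(0,\infty)^d$, disjoint intervals $I_j=(s_j,t_j]\subseteq(0,1]$ and $u_j>0$,
\begin{equation}\label{e:scalar}
\PP\big(f_c(M_n(I_j))\le u_j,\ j=1,\dots,p\big)\to\exp\Big\{-\ell(c)\sum_{j=1}^p|I_j|u_j^{-\alpha}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $A_n$ be the event in \eqref{e:scalar}, let $G=\bigcup_jI_j\times(u_j,\infty]$, and put $\pi_n(u)=\PP(\bigvee_{i=1}^{r_n}f_c(X_i)>ua_n)$. By \eqref{e:block}, $k_n\pi_n(u)\to\ell(c)u^{-\alpha}$. Fix $\Lambda>0$ and a small $\delta>0$.

Take $g$ vanishing off $G$ and equal to $\Lambda$ on each $[s_j+\delta,t_j-\delta]\times[u_j+\delta,\infty]$. In the scalar version of \eqref{e:mix}, the first expectation is at least $\PP(A_n)$. The $k$th factor of the product is at most $1-(1-e^{-\Lambda})\pi_n(u_j+\delta)$ if $kr_n/n\in[s_j+\delta,t_j-\delta]$. Hence
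$$ \limsup_n\PP(A_n)\le\exp\Big\{-(1-e^{-\Lambda})\ell(c)\sum_j(|I_j|-2\delta)(u_j+\delta)^{-\alpha}\Big\}. $$
Now take $g\ge\Lambda$ on $G$, vanishing off $\bigcup_j(s_j-\delta,t_j+\delta)\times(u_j-\delta,\infty]$. The first expectation is at most $\PP(A_n)+e^{-\Lambda}$, and the $k$th factor is at least $1-\sum_j\pi_n(u_j-\delta)1_{\{s_j-\delta<kr_n/n<t_j+\delta\}}$. Hence
$$ \liminf_n\PP(A_n)+e^{-\Lambda}\ge\exp\Big\{-\ell(c)\sum_j(|I_j|+2\delta)(u_j-\delta)^{-\alpha}\Big\}. $$
Let $\delta\to0$ and $\Lambda\to\infty$.
\end{proof}

For a point process $\Pi$ on $[0,1]\times\EE^d$, let $f_c\Pi$ denote its image under $(t,x)\mapsto(t,f_c(x))$.

\begin{lem}\label{l:rigid}
Let $\nu$ be a homogeneous measure with tropically independent directions, and let $\Pi$ be a point process on $[0,1]\times\EE^d$ with mean measure $\lambda\times\nu$. If $f_c\Pi$ is a Poisson process for every $c\in(0,\infty)^d$, then $\Pi$ is a Poisson process.
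\end{lem}

\begin{proof}
Let $v_1,\dots,v_m$ be the directions and $w_a=S(\{v_a\})$. Almost surely all points of $\Pi$ lie over the corresponding rays. For an interval $I$ and $s\in\RR$ put
$$ H_a(s)=\{\rho v_a:\rho>e^s\},\qquad Y_a(I,s)=\Pi(I\times H_a(s))-|I|w_ae^{-\alpha s}. $$
To $c\in(0,\infty)^d$ associate $\gamma\in\RR^m$ by $\gamma_a=\log f_c(v_a)$. Near the vector $c$ of Definition~\ref{d:trop} we have $\gamma_a=\log c^{k(v_a)}+\log v_a^{k(v_a)}$, with distinct indices $k(v_a)$. So the attainable vectors $\gamma$ include a nonempty bounded open set $\Gamma\subseteq\RR^m$. For $\gamma\in\Gamma$, the variable
$$ Z^\gamma(I,s)=\sum_{a=1}^mY_a(I,s-\gamma_a) $$
is the centered number of points of $f_c\Pi$ in $I\times(e^s,\infty]$. It is thus a centered Poisson variable with parameter at most $Ce^{-\alpha s}$. For fixed $\gamma$, variables belonging to disjoint intervals are independent. Constants $C$ below do not depend on $s$.

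\emph{Step 1: moment bounds.} Fix $q\ge1$, $\gamma\in\Gamma$ with its vector $c$, and $\delta>0$ such that $\gamma+\delta e_a\in\Gamma$ for all the unit coordinate vectors $e_a$. We have
$$ |Y_a(I,s)|\le D_a(I,s):=f_c\Pi\big(I\times(e^{s+\gamma_a},\infty]\big)+w_ae^{-\alpha s}, $$
and therefore
\begin{equation}\label{e:large}
\E|Y_a(I,s)|^q\le\E D_a(I,s)^q\le Ce^{-\alpha s},\qquad s\ge0.
\end{equation}
To handle negative $s$, observe that
$$ Y_a(I,s-\delta)-Y_a(I,s)=Z^{\gamma+\delta e_a}(I,s+\gamma_a)-Z^\gamma(I,s+\gamma_a). $$
A centered Poisson variable with parameter $\mu$ has $L^q$ norm at most $C(1+\mu)^{1/2}$. So this difference has $L^q$ norm at most $Ce^{-\alpha s/2}$ for $s\le\delta$. Telescoping in steps of $\delta$ from a point of $[0,\delta)$ gives
\begin{equation}\label{e:small}
\|Y_a(I,s)\|_{L^q}\le Ce^{-\alpha s/2},\qquad s<0.
\end{equation}

Fix disjoint intervals $I_1,\dots,I_p$. For $\mathbf a\in\{1,\dots,m\}^p$ and $\mathbf s\in\RR^p$ put
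$$ K_{\mathbf a}(\mathbf s)=\E\prod_{j=1}^pY_{a_j}(I_j,s_j). $$
Apply H\"older's inequality with exponent $4p$ for each factor with $s_j<0$, and with exponent $4/3$ for the product of the other factors. Since the $D_{a_j}(I_j,s_j)$ are independent, \eqref{e:large} and \eqref{e:small} yield
$$ |K_{\mathbf a}(\mathbf s)|\le C\prod_{j:\,s_j<0}e^{-\alpha s_j/2}\prod_{j:\,s_j\ge0}e^{-3\alpha s_j/4}. $$
Consequently the Laplace transform $\widehat K_{\mathbf a}(z)=\int_{\RR^p}K_{\mathbf a}(\mathbf s)e^{z\cdot\mathbf s}\,d\mathbf s$ converges absolutely and is continuous on the cube $(\alpha/2,3\alpha/4)^p$.

\emph{Step 2: the mixed moments vanish.} By independence, for all $\gamma\in\Gamma$ and $\mathbf s\in\RR^p$,
$$ 0=\E\prod_{j=1}^pZ^\gamma(I_j,s_j)=\sum_{\mathbf a}K_{\mathbf a}(s_1-\gamma_{a_1},\dots,s_p-\gamma_{a_p}). $$
Taking Laplace transforms, we get
$$ \sum_{\mathbf a}\widehat K_{\mathbf a}(z)\,e^{\gamma\cdot\zeta(\mathbf a)}=0,\qquad\text{where }\ \zeta(\mathbf a)_b=\sum_{j:\,a_j=b}z_j,\quad b=1,\dots,m. $$
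For a dense set of $z$ in the cube, the $2^p$ subset sums of $z_1,\dots,z_p$ are distinct, and then so are the vectors $\zeta(\mathbf a)$. Exponentials with distinct exponents are linearly independent on the open set $\Gamma$. Hence $\widehat K_{\mathbf a}(z)=0$ for these $z$, and by continuity on the whole cube. By uniqueness of the Laplace transform, $K_{\mathbf a}=0$ almost everywhere. Since $K_{\mathbf a}$ is right continuous by dominated convergence, it vanishes identically.

\emph{Step 3: identification.} Step 2 applies to every nonempty subfamily of the intervals. Expanding the product gives
$$ \E\prod_{j=1}^p\Pi(I_j\times H_{a_j}(s_j))=\prod_{j=1}^p(\lambda\times\nu)(I_j\times H_{a_j}(s_j)). $$
So the $p$th factorial moment measure of $\Pi$ agrees with $(\lambda\times\nu)^{\otimes p}$ on the set where the $p$ time coordinates are distinct. Neither measure charges the complement, because $\lambda$ is diffuse and no two points of the Poisson process $f_c\Pi$ share a time. Thus the counts of $\Pi$ in disjoint relatively compact sets have the mixed factorial moments of independent Poisson variables. These moments determine the joint law.
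\end{proof}

\begin{thm}\label{t:pos}
Let $(X_n)$ be a strictly stationary, jointly regularly varying sequence in $\RR_+^d$ that satisfies Conditions~\ref{c:ac} and~\ref{c:scalar}. If the directions of its exponent measure $\nu$ are tropically independent, then
$$ M_n(\,\cdot\,)\dto\Mt(\,\cdot\,) $$
in $D([0,1],\RR_+^d)$ with the weak $M_1$ topology, where $\Mt$ is the extremal process with exponent measure $\nu$.
\end{thm}

\begin{proof}
Let $I$ range over the intervals $(s,t]\subseteq(0,1]$ with rational endpoints. By \eqref{e:scalar} with $c=(1,\dots,1)$, the countable families $(M_n(I))_I$ are tight. Let $(\mathcal M(I))_I$ be any subsequential limit. Then $\mathcal M(I\cup I')=\mathcal M(I)\vee\mathcal M(I')$ for adjacent intervals. By \eqref{e:scalar}, for each $c\in(0,\infty)^d$ the variables $f_c(\mathcal M(I))$ over disjoint intervals are independent and Fr\'echet distributed, and
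$$ \PP(\mathcal M(I)\le x)=e^{-|I|\nu(B_x^c)},\qquad x\in(0,\infty)^d. $$

Consider the point processes
$$ \Pi_l=\sum_{j=1}^l\delta_{(j/l,\ \mathcal M(((j-1)/l,\,j/l]))},\qquad l\in\mathbb N. $$
Since $l(1-e^{-\nu(B_x^c)/l})\to\nu(B_x^c)$, their mean measures converge vaguely to $\lambda\times\nu$ (\cite{Re07}, Lemma 6.1). In particular $(\Pi_l)$ is tight. Let $\Pi$ be a subsequential limit. The counts $\Pi_l([0,1]\times\{\|x\|>u\})$ are binomial with bounded means, hence uniformly integrable. So $\Pi$ has mean measure $\lambda\times\nu$.

For $c\in(0,\infty)^d$ the map $f_c\colon\EE^d\to(0,\infty]$ is continuous and proper, so $f_c\Pi_l\dto f_c\Pi$ along the subsequence. But $f_c\Pi_l$ is built from $l$ i.i.d.~variables with distribution function $\exp\{-\ell(c)u^{-\alpha}/l\}$, and therefore has a Poisson limit. Lemma~\ref{l:rigid} shows that $\Pi$ is Poisson. Hence the whole sequence $(\Pi_l)$ converges to the Poisson process with mean measure $\lambda\times\nu$.

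Take disjoint rational intervals $I_1,\dots,I_p$ and $x_1,\dots,x_p\in(0,\infty)^d$. The set $G=\bigcup_jI_j\times B_{x_j}^c$ is relatively compact, with a $(\lambda\times\nu)$-null boundary. Letting $l\to\infty$ through common denominators of the endpoints, we obtain
$$ \PP(\mathcal M(I_j)\le x_j,\ j=1,\dots,p)=\PP(\Pi_l(G)=0)\to\prod_{j=1}^pe^{-|I_j|\nu(B_{x_j}^c)}. $$
Thus $(\mathcal M((0,t]))_t$ has the law of $\Mt$ at rational times. The subsequential limit $\mathcal M$ was arbitrary, so Lemma~\ref{l:monotone} completes the proof.
\end{proof}

\begin{rem}
The hypotheses on $(X_n)$ enter only through \eqref{e:scalar}. The conclusion therefore holds for any sequence, stationary or not, that satisfies \eqref{e:scalar} for a homogeneous measure with tropically independent directions.
\end{rem}

\section{Failure of convergence to the extremal process}\label{s:neg}

Throughout this section $\nu$ is a homogeneous measure with $\nu(\|x\|>1)=1$, $\Mt$ is its extremal process, and $a_n=n^{1/\alpha}$. We first show how to plant a signed measure in an i.i.d.~sequence at all scales. We then choose signed measures that the scalar statistics cannot detect.

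For a signed measure $\sigma$ on $\OO^N$ and bounded measurable functions $g_j$, write
$$ \sigma[g_1,\dots,g_N]=\int g_1(x_1)\cdots g_N(x_N)\,\sigma(dx_1,\dots,dx_N), $$
and let $\sigma_r$ be the image of $\sigma$ under multiplication by $r>0$. We use the following terms.
\begin{itemize}
\item $\sigma$ is a \emph{perturbation} of order $N$ if it has compact support in $\OO^N$ and a bounded density with respect to $\nu^{\otimes N}$, and $\sigma[g_1,\dots,g_N]=0$ whenever one of the $g_j$ is constant.
\item $\sigma$ is \emph{visible} if $\sigma(B_{x_1}\times\dots\times B_{x_N})\ne0$ for some $x_1\le\dots\le x_N$ in $(0,\infty)^d$.
\item A family $(g_i)_{i\in F}$ of bounded measurable functions, with $F\subseteq\mathbb Z$ finite, \emph{annihilates} $\sigma$ if $\sigma_r[g_{i_1},\dots,g_{i_N}]=0$ for all $r>0$ and all $i_1<\dots<i_N$ in $F$.
\end{itemize}
Every nonzero perturbation of order one is visible, since boxes determine finite signed measures. If $\sigma$ and $\sigma'$ are visible perturbations, then so is $\sigma\otimes\sigma'_s$ for large $s$. We call it a \emph{product} of $\sigma$ and $\sigma'$. A family that annihilates one factor annihilates the product.

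Our building blocks are as follows. Let $C\subseteq\Sph$ be a Borel set with $S(C)>0$, let $f$ be one of the functions $f_c$, bounded away from zero on $C$, and let $\psi\ne0$ be a $C^1$ function with compact support in $(0,\infty)$. Put
$$ \tau(C,f,\psi)(dx)=\frac{\psi'(f(x))\,f(x)^{\alpha+1}\,1_{\{x/\|x\|\in C\}}}{\alpha\,\nu(\{y:f(y)>1,\ y/\|y\|\in C\})}\;\nu(dx). $$
This is a nonzero perturbation of order one. Its image under $f$ is $\psi'(u)\,du$, so it gives mass $\psi(u)$ to $\{f\le u\}$.

A \emph{factor of an i.i.d.~sequence} is a sequence of the form $X_n=H((U_{n+i})_{i\in\mathbb Z})$ with $H$ measurable and $(U_i)$ i.i.d. Such a sequence is strictly stationary and ergodic.

\begin{lem}\label{l:plant}
Let $\sigma$ be a visible perturbation. There are two factors of i.i.d.~sequences, with a common marginal distribution that agrees with $\nu$ outside a bounded set, such that the following holds.
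\begin{enumerate}
\item[(a)] For both sequences, and every family $(g_i)_{i\in F}$ that annihilates $\sigma$,
\begin{equation}\label{e:factor}
\E\prod_{i\in F}g_i(X_i)=\prod_{i\in F}\E g_i(X_i).
\end{equation}
\item[(b)] For the first sequence, $M_n(\,\cdot\,)$ converges in distribution in the $J_1$ topology to a $1/\alpha$-self-similar process $L$ without fixed jumps. The laws of $L$ and $\Mt$ on $D([0,1],\RR_+^d)$ are mutually singular.
\item[(c)] For the second sequence, both $L$ and $\Mt$ are subsequential $J_1$ limits of $M_n(\,\cdot\,)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: preparation.} We may assume that $\sigma$ has order $N\ge2$ and that, for some $x_1\le\dots\le x_N$ in $(0,\infty)^d$,
\begin{equation}\label{e:J}
J:=\int_0^\infty\sigma_r(B_{x_1}\times\dots\times B_{x_N})\,r^{-\alpha N-1}\,dr\ne0.
\end{equation}
To see this, let the given perturbation $\sigma^0$ have order $N-1$ and be visible at $x_1\le\dots\le x_{N-1}$. Put $u=\|x_{N-1}\|$, $x_N=(u,\dots,u)$ and $\sigma=\sigma^0\otimes\tau(\Sph,\|\cdot\|,\psi)$. Then
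$$ \sigma_r(B_{x_1}\times\dots\times B_{x_N})=\sigma^0_r(B_{x_1}\times\dots\times B_{x_{N-1}})\,\psi(u/r). $$
The first factor is continuous in $r$ and nonzero at $r=1$. So \eqref{e:J} holds if $\psi\ge0$ is supported close to $u$. Every family that annihilates $\sigma^0$ annihilates $\sigma$.

Choose $0<\kappa_1<\kappa_2$ such that $\sigma$ is carried by $\{2\kappa_1\le\|x\|\le\kappa_2\}^N$ and
$$ \alpha\log(\kappa_2/\kappa_1)=\kappa_1^{-\alpha}-\kappa_2^{-\alpha}. $$
For this, take $\kappa_2$ large, take $\kappa_1$ so small that the left side is the smaller one, and then increase $\kappa_2$. Let $P_\rho$ be the normalized restriction of $\nu$ to the shell $\{\kappa_1\rho\le\|x\|\le\kappa_2\rho\}$. If $W$ has law $P_1$, then $\rho W$ has law $P_\rho$. Moreover $\E\|W\|^\alpha=1$, and $W/\|W\|$ has law $S$ and is independent of $\|W\|$.

If $\rho_1,\dots,\rho_N\in[r,2r]$, the product of their shells carries $\sigma_r$. The density of $\sigma_r$ is bounded by a constant times $r^{\alpha N}$, and that of $P_{\rho_j}$ is at least a constant times $r^\alpha$ on its shell. After multiplying $\sigma$ by a small positive constant we therefore have
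\begin{equation}\label{e:dom}
|\sigma_r|\le P_{\rho_1}\otimes\dots\otimes P_{\rho_N},\qquad r>0,\quad\rho_1,\dots,\rho_N\in[r,2r].
\end{equation}

\emph{Step 2: the construction.} Let $\xi$ be a locally finite set of points $(t,\rho)\in\RR\times(0,\infty)$ with distinct times $t$. We call $\rho$ the label of the point. A point $(t,r)\in\xi$ is a \emph{leader} if its window
$$ (t-r^\alpha,t+r^\alpha)\times(r/2,2r) $$
contains exactly $N$ points of $\xi$, and $N-1$ of them lie in the quadrant $(t,t+r^\alpha)\times(r,2r)$. These $N$ points, listed in order of time, form a \emph{group}.

Distinct groups are disjoint. Indeed, suppose that the groups of $(t,r)$ and $(t',r')$ meet, with $r\le r'$. Then $|t-t'|<(r')^\alpha$ and $r'<2r$. So $(t,r)$ lies in the window of $(t',r')$, and hence in its group. The only member of that group with label at most $r'$ is its leader.

Fix a measurable function $\chi\colon(0,\infty)\to\{0,1\}$, and give each point a mark in $\OO$. A point $(t,\rho)$ that belongs to no group gets a mark with law $P_\rho$. A group $(t_1,\rho_1),\dots,(t_N,\rho_N)$, whose leader has label $r=\rho_1$, gets marks with joint law
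$$ P_{\rho_1}\otimes\dots\otimes P_{\rho_N}+\chi(r)\sigma_r. $$
By \eqref{e:dom} this is a probability measure, and its marginals are the $P_{\rho_j}$. Different groups and single points are marked independently. Concretely, we attach independent uniform variables to the points. The mark of a single point is $\rho$ times a function of its uniform variable. The marks of a group are $r$ times a function of $\chi(r)$, the ratios $\rho_j/r$ and the uniform variable of the leader.

The rule commutes with time shifts. It also commutes with the scalings $(t,\rho,x)\mapsto(st,s^{1/\alpha}\rho,s^{1/\alpha}x)$, provided $\chi$ is rescaled accordingly.

Let $g_t(x)$ be bounded and measurable, with $g_t=1$ on the shell of $\rho$ for all but finitely many $(t,\rho)\in\xi$. The expected product of $g_t(\text{mark})$ over all points is
\begin{equation}\label{e:Psi}
\Psi_\chi(\xi,g)=\prod_{\text{single}}P_\rho[g_t]\ \prod_{\text{groups}}\Big(\prod_{j=1}^NP_{\rho_j}[g_{t_j}]+\chi(r)\,\sigma_r[g_{t_1},\dots,g_{t_N}]\Big).
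\end{equation}
The $\sigma$-term of a group vanishes as soon as one $g_{t_j}$ is constant on the shell of $\rho_j$.

Now let $(R_i)_{i\in\mathbb Z}$ be i.i.d.~with $\PP(R_i>r)=r^{-\alpha}$, $r\ge1$. Apply the rule to $\xi=\{(i,R_i):i\in\mathbb Z\}$, and let $X_i$ be the mark of $(i,R_i)$. This is a factor of an i.i.d.~sequence. Its marginal law is that of $R_0W$ with $W$ independent of $R_0$, which agrees with $\nu$ on $\{\|x\|>\kappa_2\}$.

If $(g_i)_{i\in F}$ annihilates $\sigma$, put $g_i=1$ for $i\notin F$. All $\sigma$-terms in \eqref{e:Psi} vanish, so the conditional expectation of $\prod_{i\in F} g_i(X_i)$ given the labels is $\prod_{i\in F}P_{R_i}[g_i]$. This proves (a) for every $\chi$.

\emph{Step 3: convergence.} Let $\Xi$ be a Poisson process on $\RR\times(0,\infty)$ with intensity $dt\,\alpha\rho^{-\alpha-1}d\rho$. Let $\Pi^0$ and $\Pi^1$ be the processes of pairs (time, mark) obtained from $\Xi$ with $\chi\equiv0$ and $\chi\equiv1$. Both have mean measure $\lambda\times\nu$ and distinct times, and $\Pi^0$ is Poisson. Define $L(t)$ as the maximum of the marks of $\Pi^1$ with times in $(0,t]$. This process is $1/\alpha$-self-similar and has no fixed jumps. The same definition with $\Pi^0$ gives $\Mt$.

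By scaling, $N_n=\sum_{i\in\mathbb Z}\delta_{(i/n,X_i/a_n)}$ is obtained by applying the rule, with the function $\chi(a_n\,\cdot\,)$, to $\Xi_n=\{(i/n,R_i/a_n):i\in\mathbb Z\}$. We have $\Xi_n\dto\Xi$ in the vague topology.

Let $g_t(x)=e^{-\varphi(t,x)}$ with $\varphi\in C_K^+(\RR\times\OO)$. Only points in a fixed compact set affect \eqref{e:Psi}, and the windows of these points lie in a larger compact set. The quantities $P_\rho[g_t]$ and $\sigma_r[g_{t_1},\dots,g_{t_N}]$ are continuous in their parameters. Hence $\Psi_0(\cdot,g)$ and $\Psi_1(\cdot,g)$ are continuous at every $\xi$ in which no point lies on the boundary of the window or quadrant of another point. This holds for $\Xi$ almost surely. By convergence of Laplace functionals, for $\epsilon\in\{0,1\}$,
\begin{equation}\label{e:ppconv}
N_n\dto\Pi^\epsilon\quad\text{on }\RR\times\OO
\end{equation}
along any subsequence on which $\chi(a_n\,\cdot\,)$ is eventually equal to $\epsilon$ on each compact subset of $(0,\infty)$.

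Relation \eqref{e:ppconv} implies $J_1$ convergence of the partial maxima. Keep first only the marks with $u<\|x\|<u'$ and times in $(0,1]$. The limit has finitely many such points, at distinct times and none on the boundary of this set. So the truncated partial maxima converge in $J_1$ by the continuous mapping theorem. Deleting the marks with $\|x\|\le u$ changes a path by at most $u$. A mark with $\|x\|\ge u'$ occurs with probability at most $(u')^{-\alpha}$, both for large $n$ and in the limit. Now let $u\to0$ and $u'\to\infty$ (\cite{Re07}, Theorem 3.5).

For the first sequence take $\chi\equiv1$. For the second let $\chi(r)=1$ exactly when $r\ge e$ and $\lfloor\log\log r\rfloor$ is even. Both $\epsilon=0$ and $\epsilon=1$ then occur along subsequences. This proves (c) and the convergence in (b).

\emph{Step 4: $L$ and $\Mt$ have different laws.} Fix $\theta_1,\dots,\theta_N>0$ and a small $h>0$. Let $I_1,\dots,I_N$ be consecutive intervals, open on the left and closed on the right, starting at $0$ and of lengths $h\theta_1,\dots,h\theta_N$. Let $A$ be the set of paths whose value at the right endpoint of $I_j$ is at most $x_j$ for each $j$. Put $g_t=1_{B_{x_j}}$ for $t\in I_j$, and $g_t=1$ for other $t$. Since the boxes are nested,
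$$ \PP(L\in A)-\PP(\Mt\in A)=\E\big[\Psi_1(\Xi,g)-\Psi_0(\Xi,g)\big]. $$

Choose $\rho_0>0$ such that the shell of every $\rho\le\rho_0$ lies in $B_{x_1}$. Call a point relevant if its time is in $\bigcup_jI_j$ and its label exceeds $\rho_0$. The number $Z$ of relevant points is Poisson with mean $O(h)$. Let $T$ be the sum of the $\sigma$-terms of all groups. Only groups consisting of relevant points contribute, so $|T|\le Z$ by \eqref{e:dom}.

If $Z\le N$, then $\Psi_1-\Psi_0=T$. Indeed, either the relevant points form one group and all other factors in \eqref{e:Psi} equal $1$, or both sides are zero. Since $\E[(1+Z)1_{\{Z>N\}}]=O(h^{N+1})$, we get
$$ \PP(L\in A)-\PP(\Mt\in A)=\E T+O(h^{N+1}). $$

Every window has the same intensity mass $\beta=2(2^\alpha-2^{-\alpha})$, and the labels in $(r,2r)$ have mass $(1-2^{-\alpha})r^{-\alpha}$. If $h\sum_j\theta_j<\rho_0^\alpha$, the time constraint in the definition of a group holds automatically for relevant points. The multivariate Mecke formula (\cite{LaPe18}, Theorem 4.4) then gives
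$$ \E T=\alpha e^{-\beta}(1-2^{-\alpha})^{N-1}\int_{t_1<\dots<t_N}\int_0^\infty\sigma_r[g_{t_1},\dots,g_{t_N}]\,r^{-\alpha N-1}\,dr\,dt_1\cdots dt_N. $$
The inner integral depends only on which intervals $I_j$ contain $t_1,\dots,t_N$, and it vanishes if one of these times is outside $\bigcup_jI_j$. So the double integral equals $h^NQ(\theta_1,\dots,\theta_N)$ for a polynomial $Q$ that does not depend on $h$. The coefficient of $\theta_1\cdots\theta_N$ in $Q$ is $J\ne0$. Choosing positive $\theta_j$ with $Q(\theta_1,\dots,\theta_N)\ne0$, and then $h$ small, we obtain $\PP(L\in A)\ne\PP(\Mt\in A)$.

\emph{Step 5: singularity.} The map $(t,\rho)\mapsto(2t,2^{1/\alpha}\rho)$ preserves the intensity of $\Xi$, and its high iterates move any compact set off itself. It therefore acts as a mixing transformation on $\Xi$ with its uniform variables. Hence the paths $2^{j/\alpha}L(2^{-j}\,\cdot\,)$, $j\ge0$, form a stationary ergodic sequence, and the same is true for $\Mt$. By the ergodic theorem, the frequency with which these paths lie in $A$ converges almost surely to $\PP(L\in A)$ in one case and to $\PP(\Mt\in A)$ in the other. So the two laws are mutually singular.
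\end{proof}

We now construct three perturbations. The first exists for every $\nu$.

\begin{lem}\label{l:det}
For every $m\ge1$ there is a visible perturbation that is annihilated by every family contained in the linear span of the constants and $m$ further bounded measurable functions.
\end{lem}

\begin{proof}
For $a=1,\dots,m+1$ let $\tau^a=\tau(\Sph,\|\cdot\|,\psi_a)$, where $\psi_a(j)=1_{\{a=j\}}$ for $j=1,\dots,m+1$. Put
$$ \sigma=\sum_\pi\operatorname{sgn}(\pi)\,\tau^{\pi(1)}\otimes\dots\otimes\tau^{\pi(m+1)}, $$
the sum being over all permutations. Then $\sigma_r[g_1,\dots,g_{m+1}]=\det(\tau^a_r[g_j])_{a,j}$. Each $\tau^a_r$ vanishes on constants, so for a family as in the statement this matrix has rank at most $m$. For $r=1$ and $g_j=1_{B_{(j,\dots,j)}}$ it is the identity matrix, so $\sigma$ is visible.
\end{proof}

\begin{lem}\label{l:dep}
Suppose that the directions of $\nu$ are not tropically independent. There is a visible perturbation that is annihilated by every family $(h_i\circ f_c)_{i\in F}$, where $c\in\RR_+^d$ and the $h_i$ are bounded and measurable.
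\end{lem}

\begin{proof}
Say that $c$ \emph{kills} a perturbation $\tau$ of order one if the image of $\tau$ under $f_c$ is zero. Then $c$ kills every $\tau_r$ as well. It suffices to find finitely many nonzero perturbations of order one such that every $c$ kills at least one of them, because their product then has the required property. The set of $c$ that kill a given $\tau$ is closed, as one sees by integrating bounded continuous functions. So it is enough to treat a dense set of $c$. Fix a function $\psi$ as in the definition of $\tau(C,f,\psi)$.

Suppose first that there are finitely many directions. For distinct directions $v,w$ and an index $k$ with $v^kw^k>0$, take
$$ \tau(\{v\},f_{e_k},\psi)-\tau(\{w\},f_{e_k},\psi), $$
where $f_{e_k}(x)=x^k$. For a dense set of $c\in(0,\infty)^d$, the maximum in $f_c(v)$ is attained at a single index for every direction $v$. By hypothesis two directions $v\ne w$ then have the same index $k$. On both rays $f_c=c^kf_{e_k}$, so $c$ kills the perturbation attached to $(v,w,k)$.

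Suppose now that there are infinitely many directions. For $\emptyset\ne K\subseteq\{1,\dots,d\}$ and $\eta>0$ let
$$ C_{K,\eta}=\{v\in\Sph:v^k\ge\eta\text{ for }k\in K,\ v^k=0\text{ for }k\notin K\}. $$
These sets increase as $\eta\downarrow0$, and together they cover $\Sph$. Since $S$ is not carried by a finite set, we can fix $K$ and $\eta$ such that the restriction of $S$ to $C_{K,\eta}$ is not carried by fewer than $2^d$ points. On the cone over $C_{K,\eta}$, every $f_c$ with $c\in(0,\infty)^d$ is a positive multiple of some $f_{c'}$ with $c'$ in the compact set
$$ \Delta=\{c\in\Sph:c^k=0\text{ for }k\notin K\}. $$

Fix $c\in\Delta$, and note that $f_c\ge\eta$ on $C_{K,\eta}$. Partition $C_{K,\eta}$ according to the nonempty set $A\subseteq K$ of indices at which the maximum in $f_c(v)$ is attained. There are fewer than $2^d$ classes, so one of them contains two disjoint Borel sets $C,C'$ of positive $S$-measure. Shrinking these sets, we may assume that for some $\eta'>0$,
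$$ c^kv^k\le f_c(v)-\eta',\qquad k\notin A,\quad v\in C\cup C'. $$
For $c'\in\Delta$ near $c$, the maximum in $f_{c'}(v)$ is then attained in $A$ for all $v\in C\cup C'$. For $k\in A$ we have $v^k=f_c(v)/c^k$. Therefore
$$ f_{c'}=\Big(\max_{k\in A}\frac{(c')^k}{c^k}\Big)f_c $$
on the cone over $C\cup C'$. So the nonzero perturbation $\tau(C,f_c,\psi)-\tau(C',f_c,\psi)$ is killed by every $c'$ in a neighborhood of $c$ in $\Delta$. Finitely many such neighborhoods cover $\Delta$.
\end{proof}

\begin{lem}\label{l:two}
Suppose that $\nu$ has at least two directions. There is a visible perturbation that is annihilated by every family $(1_{\{f_c\le u_i\}})_{i\in F}$, where $c\in\RR_+^d$ and $u_i>0$ is nondecreasing in $i$.
\end{lem}

\begin{proof}
By Lemma~\ref{l:dep} we may assume that the directions are tropically independent. Let $c_0$ be as in Definition~\ref{d:trop}, and let $v\ne w$ be two directions. Let $c_1$ be obtained from $c_0$ by dividing the coordinate $k(w)$ by $\Lambda>1$. If $\Lambda$ is close to $1$, then $f_{c_1}(v)=f_{c_0}(v)$ and $f_{c_1}(w)=f_{c_0}(w)/\Lambda$. Put $p=1/f_{c_0}(v)$ and $q=1/f_{c_0}(w)$. Take $\psi$ supported in $(\Lambda^{-1/4},\Lambda^{1/4})$ with $\psi(1)=1$, write $\tau^{v,s}=\tau(\{v\},\|\cdot\|,\psi(\cdot/s))$, and define
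$$ \sigma=\tau^{v,p}\otimes\tau^{w,q}\otimes\tau^{w,\Lambda q}\otimes\tau^{v,p}. $$
The boxes $B=\{f_{c_0}\le1\}$ and $B'=\{f_{c_1}\le1\}$ satisfy $B\subseteq B'$ and $\sigma(B\times B\times B'\times B')=1$. So $\sigma$ is visible.

Let $g_j=1_{\{f_c\le u_j\}}$ with $u_1\le u_2\le u_3\le u_4$. If $f_c(v)f_c(w)=0$, the $g_j$ are constant on one of the two rays, and $\sigma_r[g_1,\dots,g_4]=0$. Otherwise
$$ \sigma_r[g_1,\dots,g_4]=\psi\Big(\frac{u_1}{rpf_c(v)}\Big)\psi\Big(\frac{u_2}{rqf_c(w)}\Big)\psi\Big(\frac{u_3}{r\Lambda qf_c(w)}\Big)\psi\Big(\frac{u_4}{rpf_c(v)}\Big). $$
A nonzero value would force $u_4/u_1<\Lambda^{1/2}<u_3/u_2$, which contradicts the order of the $u_j$.
\end{proof}

In the next theorem, $(\widehat X_n)$ denotes an i.i.d.~sequence with the same marginal distribution as $(X_n)$.

\begin{thm}\label{t:neg}
Let $d\ge1$ and $m\ge2$, and let $\nu$ be a homogeneous measure with $\nu(\|x\|>1)=1$. There is an $\RR_+^d$-valued factor $(X_n)$ of an i.i.d.~sequence with the following properties, where $a_n=n^{1/\alpha}$.
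\begin{enumerate}
\item[(i)] Any $m$ of the $X_n$ are independent. The sequence is jointly regularly varying, satisfies Condition~\ref{c:ac} for every $(r_n)$, and has exponent measure $\nu$.
\item[(ii)] For every finite $F\subseteq\mathbb Z$, the point processes $\sum_{i\in F}\delta_{X_i}$ and $\sum_{i\in F}\delta_{\widehat X_i}$ have the same law. In particular $\mathcal A(a_n)$ holds for every $(r_n)$.
\item[(iii)] If $\nu$ has at least two directions, then for every $c\in\RR_+^d$ the sequences $(\bigvee_{i=1}^nf_c(X_i))_{n\ge1}$ and $(\bigvee_{i=1}^nf_c(\widehat X_i))_{n\ge1}$ have the same law.
\item[(iv)] If the directions of $\nu$ are not tropically independent, then $(f_c(X_n))$ is i.i.d.~for every $c\in\RR_+^d$.
\item[(v)] $M_n(\,\cdot\,)$ converges in distribution in the $J_1$ topology to a self-similar process $L$ with the same $m$-dimensional distributions as $\Mt$. The process $L$ is not Markov, hence not extremal, and its law is singular with respect to that of $\Mt$.
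\end{enumerate}
There is also a factor of an i.i.d.~sequence with properties \textup{(i)--(iv)} for which $M_n(\,\cdot\,)$ does not converge in distribution in the weak $M_1$ topology.
\end{thm}

\begin{proof}
Let $\sigma$ be a product of the perturbation from Lemma~\ref{l:det} and, when their hypotheses hold, those from Lemmas~\ref{l:dep} and~\ref{l:two}. Take either sequence of Lemma~\ref{l:plant}.

By Lemma~\ref{l:det}, relation \eqref{e:factor} holds whenever the family contains at most $m$ distinct functions. In particular any $m$ of the $X_n$ are independent. Pairwise independence and the form of the marginal law give a tail process with $Y_i=0$ for $i\ne0$. They bound the probability in Condition~\ref{c:ac} by $2r_n\PP(\|X_0\|>ua_n)\to0$. By Bonferroni's inequalities they also give \eqref{e:block} with limit $\nu$. This proves (i).

Taking the same function $g_i=e^{-\varphi}$ for all $i\in F$ shows that the point processes in (ii) have the same Laplace functional. For a function $g$ that does not depend on time, the difference in \eqref{e:mix} is thus $b_n^n-b_n^{r_nk_n}$, where $b_n=\E e^{-g(X_0/a_n)}$. Its absolute value is at most $r_n(1-b_n)=O(r_n/n)$. This proves (ii).

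The law of the sequence of partial maxima in (iii) is determined by the probabilities $\PP(f_c(X_i)\le u_i,\ i=1,\dots,n)$ with $0<u_1\le\dots\le u_n$. So (iii) follows from Lemma~\ref{l:two} and \eqref{e:factor}. Likewise (iv) follows from Lemma~\ref{l:dep} and \eqref{e:factor}.

Consider now the first sequence. The indicator of $\{M_n(t_1)\le x_1,\dots,M_n(t_m)\le x_m\}$ is a product $\prod_ig_i(X_i)$ involving at most $m$ distinct functions. Its expectation is therefore the same as for $(\widehat X_n)$, whose partial maxima processes converge to $\Mt$ (\cite{Re07}, Proposition 7.2). Hence $L$ and $\Mt$ have the same $m$-dimensional distributions. A Markov process is determined by its two-dimensional distributions, and the laws of $L$ and $\Mt$ are mutually singular. So $L$ is not Markov, which proves (v). The last assertion follows from Lemma~\ref{l:plant}(c).
\end{proof}

\begin{rem}
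By the theorem of~\cite{Kr17}, these sequences violate Condition~\ref{c:mix} for every $(r_n)$. Thus $\mathcal A'(a_n)$ is strictly stronger than $\mathcal A(a_n)$, and it cannot be replaced by $\mathcal A(a_n)$ in the functional limit theorems of~\cite{Kr14} and~\cite{Kr17}, whatever the spectral measure.
\end{rem}

Theorems~\ref{t:pos} and~\ref{t:neg} give the classification announced in the introduction.

\begin{cor}\label{c:main}
Let $\nu$ be a homogeneous measure. Let $\mathcal C$ be the class of strictly stationary, jointly regularly varying sequences that satisfy Condition~\ref{c:ac} and whose exponent measure is a constant multiple of $\nu$. For a sequence in $\mathcal C$, let $\Mt$ be the extremal process with the same exponent measure, and consider the assertion
\begin{equation}\label{e:FLT}
M_n(\,\cdot\,)\dto\Mt(\,\cdot\,)\quad\text{in the weak $M_1$ topology}.
\end{equation}
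\begin{enumerate}
\item[(a)] Condition~\ref{c:scalar} implies \eqref{e:FLT} throughout $\mathcal C$ if and only if the directions of $\nu$ are tropically independent. The same is true of the stronger assumption that all the sequences $(f_c(X_n))$ are i.i.d.
\item[(b)] The $M_1$ convergence $f_c(M_n(\,\cdot\,))\dto f_c(\Mt(\,\cdot\,))$ for all $c\in(0,\infty)^d$ implies \eqref{e:FLT} throughout $\mathcal C$ if and only if $\nu$ has exactly one direction.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem~\ref{t:pos} and from parts (i), (iv) and (v) of Theorem~\ref{t:neg}. Necessity in (b) follows from parts (i), (iii) and (v), together with the functional limit theorem for i.i.d.~sequences.

For sufficiency in (b), let $v$ be the only direction. The scalar limits have no fixed jumps, so $f_c(M_n(t))\dto f_c(\Mt(t))$ for every $t$ and $c$. Hence $M_n(t)\dto\Mt(t)$. As $\Mt(t)$ is a multiple of $v$, we get $M_n(t)-\|M_n(t)\|v\to0$ in probability. The hypothesis with $c=(1,\dots,1)$ now gives convergence of the finite dimensional distributions of $M_n(\,\cdot\,)$, and Lemma~\ref{l:monotone} applies.
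\end{proof}

\section{Examples}\label{s:ex}

\begin{ex}(Asymptotically independent maxima).
Let the directions be the coordinate vectors $e_1,\dots,e_d$, with $d\ge2$, so that the coordinates of $\Mt$ are independent. The choice $c=(1,\dots,1)$ shows that these directions are tropically independent. Scalar mixing conditions therefore suffice for the functional limit theorem.

Scalar functional convergence does not suffice. Every max-linear combination of the process $L$ in Theorem~\ref{t:neg} has the same law as the corresponding combination of $\Mt$. In particular each coordinate of $L$ is an extremal process. The coordinates are independent when observed at any $m$ fixed times, but they are not independent as processes.
\end{ex}

\begin{ex}(The bivariate case).
Two distinct directions in the plane are tropically independent: take $c^1/c^2$ strictly between their slopes. Three directions never are. So for $d=2$ the scalar mixing conditions suffice exactly when the spectral measure is carried by at most two points. They do not suffice for the logistic or H\"usler--Reiss models, apart from the limiting cases of independence and complete dependence.

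The simplest failure is the common shock model with directions $e_1$, $e_2$ and $v=(1,1)$. Here the perturbation in Lemma~\ref{l:dep} can be taken to be a product of the two measures
$$ \tau(\{e_k\},f_{e_k},\psi)-\tau(\{v\},f_{e_k},\psi),\qquad k=1,2. $$
The first is killed when $c^1\ge c^2$, and the second when $c^2\ge c^1$.
\end{ex}

\begin{ex}(Three directions in dimension three).
For $b\ge0$, $b\ne1$, let the directions be proportional to
$$ (1,b,b),\qquad(b,1,b),\qquad(b,b,1). $$
These vectors are linearly independent for all such $b$. If $b<1$ they are also tropically independent, as $c=(1,1,1)$ shows. If $b>1$ they are not: when $c^k$ is a largest coordinate of $c$, both vectors with $k$th entry $b$ attain their maximum at $k$.

Hence for $b<1$, joint regular variation and Conditions~\ref{c:ac} and~\ref{c:scalar} give convergence to the extremal process. For $b>1$ this convergence can fail even when every max-linear combination is an i.i.d.~sequence. The criterion is thus determined neither by the number of directions nor by their linear rank.
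\end{ex}

\end{document}
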